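# The sharp constant in the entanglement–copy tradeoff for state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a $d$-dimensional state to trace norm error $\epsilon$, by adaptive measurements on at most $t\le d^2$ copies at a time, is known to take $\Theta(d^3/(\sqrt t\,\epsilon^2))$ copies. We find the exact asymptotics. Let $\theta_t$ be the mean of $\sum_i\lambda_i^2$ for a Plancherel-random partition $\lambda$ of $t$. If $d\to\infty$, $\epsilon\to0$ and $t=o(d^2)$, with no other relation among the parameters, the copy complexity is
$$(1+o(1))\,\frac{64}{9\pi^2}\cdot\frac{t}{\theta_t}\cdot\frac{d^3}{\epsilon^2}.$$
When $t\to\infty$ this equals $(\frac34+o(1))\,d^3/(\sqrt t\,\epsilon^2)$. The best success probability jumps from $o(1)$ to $1-o(1)$ at this threshold.

The algorithm corrects a rough estimate with a new estimating equation for Keyl's measurement. For the lower bound, we show that a batch of copies can be simulated from a batch whose state has been shifted by hidden Gaussian noise. We then use this noise to compare the posterior of any adaptive protocol with a Gaussian.

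## 1 Introduction

In state tomography, a learner measures $n$ copies of an unknown $d$-dimensional state $\rho$ and outputs a state $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$. Unrestricted measurements need $\Theta(d^2/\epsilon^2)$ copies [HHJ+17, OW16]. Single-copy measurements need $\Theta(d^3/\epsilon^2)$ [GKKT20, CHL+23].

Chen, Li and Liu [CLL24] studied measurements on $t$ copies at a time. They obtained the rate $\widetilde\Theta(d^3/(\sqrt t\,\epsilon^2))$ when $t\le d^2$ and $t$ is at most a small power of $1/\epsilon$. Pelecanos, Spilecki and Wright [PSW25] removed the logarithms and the restriction on $t$ from the upper bound. Keskin, Luo, Majid and Radzihovsky [KLMR26], and independently Nayak and Zhou [NZ26], proved the matching lower bound.

These results leave an unspecified constant factor. They therefore do not tell an experimenter how many copies are saved by moving from $t=2$ to $t=3$, or which measurement to build.

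> *Exactly how many copies does tomography with $t$-entangled measurements require?*

**Our results.** We answer this question in high dimension for all $t=o(d^2)$. Define
$$\theta_t=\sum_{\lambda\vdash t}\frac{\dim(\lambda)^2}{t!}\sum_i\lambda_i^2 .$$
Let $n^*(d,t,\epsilon)$ be the least number of copies with which an adaptive $t$-entangled protocol learns every state to trace norm error $\epsilon$ with probability $2/3$.

**Theorem 1.1** (see Theorems 5.2 and 7.1). *Suppose $d\to\infty$, $\epsilon\to0$ and $t=o(d^2)$. Then*
$$n^*(d,t,\epsilon)=(1+o(1))\,\frac{64}{9\pi^2}\cdot\frac t{\theta_t}\cdot\frac{d^3}{\epsilon^2}.$$
*If also $t\to\infty$, then*
$$n^*(d,t,\epsilon)=\Big(\frac34+o(1)\Big)\frac{d^3}{\sqrt t\,\epsilon^2}.$$
*Fix $\alpha\in(0,1)$. With $(1+\alpha)n^*$ copies, a two-stage protocol succeeds on every state with probability $1-o(1)$. With $(1-\alpha)n^*$ copies, every protocol has a state on which it succeeds with probability $o(1)$.*

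A batch size of $t$ thus saves a factor of exactly $\theta_t/t$ over single copies. For $t=2,3,4$ the factors are $3/2$, $16/9$ and $49/24$. The constant $3/4$ is the quotient of $64/(9\pi^2)$, from the semicircle law, by $256/(27\pi^2)$, from the Plancherel limit shape.

The same proofs give the threshold $(t/\theta_t)\,d^3/\epsilon^2$ for Frobenius error $\epsilon/\sqrt d$. The accuracy may tend to zero arbitrarily slowly, so the number of batches can be far smaller than the number of parameters.

**Our techniques.** The algorithm uses Keyl's measurement, as in [CLL24], but does not expand $\rho^{\otimes t}$ in a series. Integration by parts on the unitary group gives an identity that the outcome satisfies exactly in expectation, at every full-rank state. One Newton step for this identity attains the optimal variance.

For the lower bound, the trace of the Fisher information is not enough. It constrains the Frobenius norm of the error, while the trace norm also depends on the error's spectrum. We therefore control second derivatives of the likelihood as well, using a simulation lemma that rests on a positivity property of Wronskians of Hermite polynomials.

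### 1.1 Related work

The closest lower bound is [KLMR26]. It bounds the Fisher information trace of one batch by $2t^{3/2}\|\rho^{-1}\|^2$ and then applies Fano's inequality. Our Lemma 6.1(a) is their argument, with the moment $\theta_t$ kept exactly. Sharp Fisher information inequalities for $t=1$ and $t=2$ are due to Gill and Massar [GM00] and to Zhu and Hayashi [ZH18]. Nayak and Zhou [NZ26] also determine the dependence on rank, up to constants.

The best previous algorithms [PSW25, PSTW25, NZ26] average unbiased estimators. The variance bounds of [PSW25, PSTW25] have leading term $2t^{-3/2}$ per coordinate and batch. Ours is $1/\theta_t$, about $1.04\,t^{-3/2}$ for large $t$. Rounding their output to a state can double the trace norm error, whereas our rounding loses nothing to leading order. We use a Gaussian form of the estimator of [PSTW25] for rough estimates.

Random matrix descriptions of the error of particular single-copy estimators appear in [ZE11, KGN25].

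### 1.2 Discussion and open problems

**Larger batches.** Our lower bound holds for all $t\le d^2$, but we match it only for $t=o(d^2)$. Some restriction is necessary, because $\Omega(d^2/\epsilon^2)$ copies are always required. We do not determine the constant for $t=\Omega(d^2)$.

**Adaptivity and rank.** Our algorithm changes its measurements once. We do not know whether a nonadaptive algorithm attains the same constant. The constant for rank-$r$ states is also open.

## 2 Technical overview

### 2.1 Basic setup

A *$t$-entangled protocol* measures at most $t$ fresh copies in each round. It chooses the batch size and the POVM from its earlier outcomes and private randomness, and it keeps only classical information. It uses at most $n$ copies and outputs a state.

We write $\|\cdot\|$ for the operator norm. Let $\mathcal H$ be the Euclidean space of traceless Hermitian matrices, of dimension $D=d^2-1$. Let $\mathsf g$ be a standard Gaussian vector in $\mathcal H$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of operators on $\mathcal H$.

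To treat both losses together, let $\|\cdot\|_*$ be either $\|\cdot\|_1/\sqrt d$ or $\|\cdot\|_F$. Put $c_*=8/(3\pi)$ in the first case and $c_*=1$ in the second. Then $\|\cdot\|_*\le\|\cdot\|_F$, and the semicircle law gives $\mathbb E\|\mathsf g\|_*=(c_*+o(1))d$. We also use the standard bound $\Pr[\|\mathsf g\|>2\sqrt d+u]\le 2e^{-u^2/2}$.

Throughout,
$$\sigma^2=\frac{t}{n\theta_t},\qquad \kappa=\sigma d^{3/2},$$
and limits are taken as $d\to\infty$ and $\kappa\to0$. We will show that the minimax error in $\|\cdot\|_*$ is $(c_*+o(1))\sigma d$. In trace norm this is $(8/(3\pi)+o(1))\kappa$. Solving for $n$ and using Claim 3.2 gives Theorem 1.1.

### 2.2 Learning algorithm

Call a state *balanced* if its eigenvalues are all of order $1/d$. Given a rough estimate of such a state, Section 4 produces an estimate whose error is close to $\sigma\mathsf g$.

Section 5 handles a general state by splitting the spectrum of a rough estimate into three parts. The large eigenvalues span few dimensions, and the small eigenvalues carry little mass. A small fraction of the copies handles both, and Section 4 handles the rest.

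### 2.3 Lower bound

Take $\rho=I/d+\sigma X$ with $X$ a wide Gaussian. We first reduce to an experiment in which each batch sees $X$ plus fresh Gaussian noise. Revealing a random portion of that noise makes the Hessian of the log-likelihood concentrate. The posterior can then be compared with a Gaussian whose precision matrix has trace at most about $D$. Among such Gaussians, the isotropic one has the smallest expected norm.

## 3 Representation theory basics

For $\lambda\vdash k$, let $\lambda^T$ be its transpose, $\ell(\lambda)$ its number of rows, and $\|\lambda\|^2=\sum_i\lambda_i^2$. Let $\Pi_\lambda$ project onto the $\lambda$-Schur subspace of $(\mathbb C^d)^{\otimes k}$. The Schur–Weyl distribution $\mathrm{SW}^k(\rho)$ gives $\lambda$ probability $\operatorname{tr}(\Pi_\lambda\rho^{\otimes k})$.

Put $\Pi_{\le M}=\sum_{\lambda_1\le M}\Pi_\lambda$. If the copies are divided into $q$ groups, the Littlewood–Richardson rule gives
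$$\Pi_{\le M}\preceq\bigotimes_{\text{groups}}\Pi_{\le M}\preceq\Pi_{\le qM}.\tag{1}$$

### 3.1 The Schur–Weyl distribution

The distribution $\mathrm{SW}^k(\rho)$ is the law of the RSK shape of $k$ independent letters drawn from the spectrum of $\rho$. Uniform real letters give the Plancherel measure. By Greene's theorem, $\lambda_1+\dots+\lambda_j$ is the largest size of a union of $j$ weakly increasing subsequences [Rom15, OW16].

**Claim 3.1.** *Let $\lambda\sim\mathrm{SW}^k(\rho)$. Then*
$$\mathbb E\,\ell(\lambda)\le2\sqrt k,\qquad \theta_k\le\mathbb E\|\lambda\|^2\le\theta_k+k^2\operatorname{tr}\rho^2 .$$
*For every integer $M\ge1$,*
$$\Pr[\lambda_1\ge M]\le\Big(\frac{e^2k(M+d)\|\rho\|}{M^2}\Big)^M,\qquad\Pr[\ell(\lambda)\ge M]\le\Big(\frac{e^2k}{M^2}\Big)^M.$$

*Proof.* Generate the letters by rounding uniform reals monotonically. By Greene's theorem, $\lambda$ majorizes the Plancherel shape $\nu$ of those reals. Hence $\|\lambda\|\ge\|\nu\|$, $\|\lambda^T\|\le\|\nu^T\|$ and $\ell(\lambda)\le\ell(\nu)$.

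Now use $\nu^T\sim\nu$, the known bound $\mathbb E\nu_1\le2\sqrt k$, and the identity $\mathbb E(\|\lambda\|^2-\|\lambda^T\|^2)=k(k-1)\operatorname{tr}\rho^2$ (see [CLL24, proof of Claim 3.27]). This gives the first display. Union bounds over subsequences bound the two tails by $\binom kM\binom{M+d-1}M\|\rho\|^M$ and $\binom kM/M!$. ∎

**Claim 3.2.** *The ratio $\theta_k/k$ is nondecreasing, and $\theta_k=(\frac{256}{27\pi^2}+o(1))k^{3/2}$. In particular $\theta_k=\Theta(k^{3/2})$ for all $k\ge1$.*

*Proof.* For a Plancherel shape $\nu\vdash k$, let $L_j(k)=\nu_1+\dots+\nu_j$. Then
$$\theta_k=\mathbb E\|\nu^T\|^2=k+2\,\mathbb E\sum_i(i-1)\nu_i=k+2\sum_{j\ge1}\big(k-\mathbb EL_j(k)\big).$$
Deleting a random letter shows that $\mathbb EL_j(k-1)\ge\frac{k-1}k\mathbb EL_j(k)$. This proves monotonicity.

Romik [Rom05] deduced from the limit shape theorem that $k^{-3/2}\sum_i(i-1)\nu_i\to128/(27\pi^2)$ in probability. The sum is at most $k\,\ell(\nu)$, so the tail bound on $\ell(\nu)$ gives convergence in mean. ∎

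### 3.2 Keyl's measurement

For a state $\phi$ on $k$ copies, let $G(\phi)$ be the sum of its $k$ one-copy marginals. We use two known facts.

**Fact 3.3** ([CLL24, Lemma 6.1], extended to mixed $\phi$ by convexity). $\|G(\phi)\|_F^2\le\sum_\lambda\operatorname{tr}(\Pi_\lambda\phi)\|\lambda\|^2$.

**Fact 3.4** ([Key06, OW16]). *Keyl's POVM on $\rho^{\otimes t}$ returns $\lambda\sim\mathrm{SW}^t(\rho)$ and a unitary $U$. Given $\lambda$, the Haar density of $U$ is proportional to $\prod_{c=1}^{\lambda_1}\det(V_c^\dagger\rho V_c)$, where $V_c$ consists of the first $\lambda^T_c$ columns of $U$.*

### 3.3 A positivity lemma

For real $a,s$, define an operator on $k$ copies by
$$h_k(a,s)=\sum_{\pi\in S_k:\ \pi^2=1}a^{\#\{\text{fixed points}\}}\,s^{\#\{2\text{-cycles}\}}\,\pi .$$
It is central, so it acts as a scalar on each Schur subspace.

**Lemma 3.5.** *If $a>0$ and $4|s|(\mu_1+\ell(\mu))\le a^2$, then $h_k(a,s)$ is positive on the $\mu$-Schur subspace.*

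*Proof.* By the Frobenius formula [Mac95], the scalar is $k!/\dim(\mu)$ times the Schur function $s_\mu$ evaluated at the power sums $p_1=a$, $p_2=s$, $p_3=p_4=\dots=0$. Transposing $\mu$ changes the sign of $s$. By homogeneity we may therefore assume $s=-1$.

The complete symmetric functions then specialize to $\mathrm{He}_j(a)/j!$, and the derivative of each is the previous one. Put $\ell=\ell(\mu)$ and $n_i=\mu_i+\ell-i$. By Jacobi–Trudi, the scalar is a nonzero multiple of the Wronskian of $\mathrm{He}_{n_1},\dots,\mathrm{He}_{n_\ell}$. It is monic in $a$, so it suffices to show that this Wronskian has no zero on $J=[2\sqrt{\mu_1+\ell},\infty)$.

We use Darboux transformations, as in [Cru55]. The functions $\psi_i=\mathrm{He}_{n_i}e^{-a^2/4}$ have three properties on $J$:

- They have no zeros.
- They are rational multiples of $e^{-a^2/4}$.
- They solve $\psi_i''=(q-E_i)\psi_i$ with a common $q$ and distinct constants $E_i$.

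For $i\ge2$, the function $W_i=\psi_1\psi_i'-\psi_1'\psi_i$ vanishes at infinity. Its derivative $(E_1-E_i)\psi_1\psi_i$ has constant sign, so $W_i$ has no zero on $J$. The functions $\tilde\psi_i=W_i/\psi_1$ therefore have the same three properties, with $q$ replaced by $q-2(\log|\psi_1|)''$. Since $\mathrm{Wr}(\psi_1,\dots,\psi_\ell)=\psi_1\mathrm{Wr}(\tilde\psi_2,\dots,\tilde\psi_\ell)$, induction on $\ell$ completes the proof. ∎

## 4 Learning balanced states

In this section and the next, $\delta=\sqrt t/d\to0$ and $L$ is a large fixed number. In this section, implicit constants may depend on $L$.

Given an outcome $(\lambda,U)$ of Keyl's POVM and a full-rank state $\varrho$, define
$$G=U\operatorname{diag}(\lambda)U^\dagger=\sum_cV_cV_c^\dagger,\qquad S_\varrho=\sum_cV_c(V_c^\dagger\varrho V_c)^{-1}V_c^\dagger,\qquad B(\varrho)=\tfrac12\big[G,[S_\varrho,\varrho]\big].$$

**Algorithm 1.** The input is $m$ batches $\varrho^{\otimes t}$ and a known state $\tilde\varrho$.

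1. Measure each batch with Keyl's POVM.
2. Keep the batches with $\lambda_1,\ell(\lambda)\le L\sqrt t$. Let $\Lambda$ be the sum of $\|\lambda\|^2$ over them.
3. Output $\hat\varrho=\tilde\varrho+\Lambda^{-1}\sum_{j\text{ kept}}\big(dG_j-tI-B_j(\tilde\varrho)\big)$. If no batch is kept, output $\tilde\varrho$.

**Theorem 4.1.** *Suppose $\varrho$ and $\tilde\varrho$ have spectra in $[1/(2Ld),3L/d]$ and $\|\varrho-\tilde\varrho\|=O(\sigma\sqrt d)$. Let $n/(2t)\le m\le n/t$. Then $\hat\varrho$ can be coupled with $\mathsf g$ and a scalar $\sigma_1$ independent of $\mathsf g$ so that, with probability $1-o(1)$,*
$$\|\hat\varrho-\varrho-\sigma_1\mathsf g\|_F=o(\sigma d),\qquad\sigma_1\le\frac{1+2/L}{\sqrt{m\theta_t}} .$$

### 4.1 An exact estimating equation

The next identity comes from integration by parts, as in score matching [Hyv05]. For Hermitian $T$, let $\partial_T$ differentiate along $U\mapsto e^{iuT}U$ at $u=0$. Sums over $T$ run over an orthonormal basis of the Hermitian matrices.

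**Lemma 4.2.** *If $\varrho^{\otimes t}$ is measured, then $\mathbb E[dG-tI-B(\varrho)\mid\lambda]=0$.*

*Proof.* Let $\Phi$ be the log-density in Fact 3.4. Differentiation gives
$$\partial_TG=i[T,G],\qquad\partial_T\Phi=i\operatorname{tr}(T[S_\varrho,\varrho]).$$
Invariance of Haar measure gives $\mathbb E[\partial_T^2G+\partial_TG\,\partial_T\Phi\mid\lambda]=0$. Sum over $T$, using $\sum_T\partial_T^2G=-2(dG-tI)$ and $\sum_T\partial_TG\,\partial_T\Phi=2B(\varrho)$. ∎

### 4.2 Comparison with Haar measure

Condition on a kept $\lambda$. Then $\|\lambda\|^2=\Theta(t^{3/2})$. The matrices $G$ and $S_\varrho$ have rank $O(\sqrt t)$ and operator norms $O(\sqrt t)$ and $O(d\sqrt t)$. Hence $|\nabla\Phi|=\|[S_\varrho,\varrho]\|_F=O(t^{3/4})$.

Haar measure on $U(d)$ satisfies a log-Sobolev inequality with constant $O(1/d)$ [MM13]. By the Otto–Villani theorem [OV00], it also satisfies Talagrand's transport inequality with constant $O(1/d)$. Applying the two inequalities couples $U$ with a Haar unitary $U^0$ so that
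$$\mathbb E\|U-U^0\|_F^2=O(d^{-2})\,\mathbb E|\nabla\Phi|^2=O(t^{3/2}/d^2).\tag{2}$$

**Lemma 4.3.** *Let $\Delta=\varrho-\tilde\varrho$. For each kept $\lambda$,*
$$\big\|\mathbb E[B(\varrho)-B(\tilde\varrho)\mid\lambda]-\|\lambda\|^2\Delta\big\|_F=O\big(t^{3/2}\sqrt{\delta d}\,\|\Delta\|\big).$$

*Proof.* Write $S=S_\varrho$ and $\tilde S=S_{\tilde\varrho}$. Then
$$f(U):=B(\varrho)-B(\tilde\varrho)=\tfrac12[G,[S,\Delta]]+\tfrac12[G,[S-\tilde S,\tilde\varrho]].$$
Moreover $S-\tilde S=-\sum_cR_c\Delta\tilde R_c$, where $R_c$ and $\tilde R_c$ are the summands of $S$ and $\tilde S$.

Each of these summands has operator norm $O(d)$. Each is also $O(d)$-Lipschitz in $U$ for the Frobenius norm. For $G$, both bounds are $O(\sqrt t)$. So $f$ is $O(td\|\Delta\|)$-Lipschitz. By (2), replacing $U$ with $U^0$ changes $\mathbb Ef$ by $O(t^{7/4}\|\Delta\|)$, which is the allowed error.

Now let $U$ be Haar, and let $P$ project onto the range of $G$. Then $\mathbb EP=(\ell(\lambda)/d)I$. For traceless Hermitian $A$, the second moment formula for Haar projections gives
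$$\mathbb E\|PAP\|_F^2\le(\ell(\lambda)/d)^2\|A\|_F^2=O(t\|A\|^2/d).\tag{3}$$

The term $\frac d2(G^2\Delta+\Delta G^2)$ has mean $\|\lambda\|^2\Delta$. What remains of $f$ is a fixed linear combination of
$$G(S-dG)\Delta,\qquad G\Delta S,\qquad G(S-\tilde S)\tilde\varrho,\qquad G\tilde\varrho(S-\tilde S)$$
and their adjoints. We have
$$\|S-dG\|_F=O(d\sqrt t)\,\|P(d\varrho-I)P\|_F,\qquad\|S-\tilde S\|_F=O(d^2\sqrt t)\,\|P\Delta P\|_F .$$
By (3), each of the four matrices $M$ satisfies $\mathbb E\|M\|_F^2=O(t^3d\|\Delta\|^2)$. Each also satisfies $M=PM$. Cauchy–Schwarz therefore gives
$$\|\mathbb EM\|_F^2\le\|\mathbb EP\|\,\mathbb E\|M\|_F^2=O(\delta t^3d\|\Delta\|^2).\qquad∎$$

### 4.3 Proof of Theorem 4.1

By Claim 3.1, a batch is discarded with probability at most $2(6e^2/L)^{L\sqrt t}$. For large $L$ this is at most $1/(Lt^2)$. Each batch therefore contributes at least $(1-1/L)\theta_t$ to $\Lambda$ in expectation.

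Each contribution is $O(\theta_t)$, and $m=\Theta(d^3/(\theta_t\kappa^2))\to\infty$. By Chebyshev's inequality, $\Lambda\ge(1-2/L)m\theta_t$ with probability $1-o(1)$. Condition on partitions for which this holds, so that $\Lambda=\Theta(\sigma^{-2})$.

Let $\Psi_j=dG_j-tI-B_j(\tilde\varrho)$. By Lemmas 4.2 and 4.3,
$$\|\mathbb E\hat\varrho-\varrho\|_F=O(\sqrt{\delta d}\,\|\Delta\|)=o(\sigma d).$$
Apply the coupling (2) independently to each batch, and put $\xi_j=dG_j^0-tI$, where $G_j^0$ is formed from $U_j^0$. Since $\|B_j(\tilde\varrho)\|_F=O(t^{5/4})$, we get $\mathbb E\|\Psi_j-\xi_j\|_F^2=O(t^{5/2})$. The $\xi_j$ are centered, so independence gives
$$\mathbb E\Big\|\hat\varrho-\mathbb E\hat\varrho-\Lambda^{-1}\sum_j\xi_j\Big\|_F^2=O(t\sigma^2)=o(\sigma^2d^2).$$

It remains to compare $\sum_j\xi_j$ with a Gaussian. Suppose a centered vector $\xi$ and a random matrix $\tau$ satisfy $\mathbb E[\xi\varphi(\xi)]=\mathbb E[\tau\nabla\varphi(\xi)]$ for all test functions $\varphi$. Then $W_2^2(\xi,\mathsf g)\le\mathbb E\|\tau-I\|_{HS}^2$ [LNP15, Proposition 3.1].

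We have $\sum_T\partial_T^2\xi_j=-2d\,\xi_j$. Integration by parts shows that $\xi_j$ satisfies this hypothesis with $\tau_j(A)=\frac d2[G_j^0,[G_j^0,A]]$. The eigenvalues of $\tau_j$ have the form $\frac d2(\lambda_a-\lambda_b)^2$. So $\|\tau_j\|_{HS}^2=O(d^3t^{5/2})$. By unitary invariance, $\mathbb E\tau_j=v_jI$ with
$$v_j=\frac{d^2}{d^2-1}\Big(\|\lambda^{(j)}\|^2-\frac{t^2}d\Big)=(1+o(1))\|\lambda^{(j)}\|^2 .$$
Put $v=\sum_jv_j$. The vector $v^{-1/2}\sum_j\xi_j$ satisfies the hypothesis with $\tau=v^{-1}\sum_j\tau_j$. Its squared Wasserstein distance from $\mathsf g$ is therefore
$$O(md^3t^{5/2}/v^2)=O(t\kappa^2)=o(d^2).$$
Take $\sigma_1=\sqrt v/\Lambda$ and apply Markov's inequality. ∎

## 5 Reducing to balanced states

### 5.1 A rough estimator

The following is a Gaussian version of the estimator in [PSTW25]; see also [NZ26]. A bound like (b) for fully entangled measurements appears in [PSTW26].

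**Lemma 5.1.** *Let $R$ be a projector. There is a nonadaptive estimator $\tilde\rho$, using $n_0$ copies in batches of $t$, with the following properties.*

*(a) $\mathbb E\tilde\rho=R\rho R$, and for Hermitian $A$,*
$$\operatorname{Var}\operatorname{tr}(A\tilde\rho)\le\frac2{n_0}\Big(\operatorname{tr}(R\rho RA^2)+\sqrt{\operatorname{tr}(R\rho)/t}\,\|A\|_F^2\Big).$$

*(b) If $R=I$ and $n_0\ge4d\sqrt t$, then with probability $1-2/L-o(1)$,*
$$\pm(\tilde\rho-\rho)\preceq O(L)\sqrt{d/(n_0\sqrt t)}\,\big(I+\sqrt t\rho\big).$$

*Proof.* In each batch, measure $\{R,I-R\}$ on every copy and keep the $k$ copies that land in $R$. Measure $\lambda\vdash k$ and put $r=\ell(\lambda)$.

Let $W=ZZ^\dagger$ for a standard complex Gaussian $d\times r$ matrix $Z$. By Schur's lemma, $\mathbb EW^{\otimes k}\Pi_\lambda=c_\lambda\Pi_\lambda$, and $c_\lambda>0$ because $W$ has rank $\ell(\lambda)$. Measure with the POVM whose density with respect to the law of $W$ is $c_\lambda^{-1}W^{\otimes k}\Pi_\lambda$. If $k=0$, put $W=0$ and $r=0$.

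For $A\prec I$, tilting by $e^{\operatorname{tr}AW}\det(I-A)^r$ turns the law of $Z$ into that of $(I-A)^{-1/2}Z$. So when the kept copies are in state $\rho'$, this quantity has mean $(\operatorname{tr}\rho'(I-A)^{-1})^k$.

Now let $W$ and $r$ denote the sums over all batches. Averaging over $k$ gives
$$\mathbb E\big[e^{\operatorname{tr}AW}\det(I-A)^r\big]=\Big(1+\operatorname{tr}R\rho R\big((I-A)^{-1}-I\big)\Big)^{n_0}.\tag{4}$$
Set $\tilde\rho=(W-rI)/n_0$. The terms of degree one and two in (4) give the stated mean and
$$\operatorname{Var}\operatorname{tr}(A\tilde\rho)=\frac{2\operatorname{tr}(R\rho RA^2)-(\operatorname{tr}R\rho RA)^2}{n_0}+\frac{\mathbb Er}{n_0^2}\|A\|_F^2 .$$
Claim 3.1 gives $\mathbb Er\le2n_0\sqrt{\operatorname{tr}(R\rho)/t}$. This proves (a).

For (b), take $A=\pm s\,ww^\dagger$ with $w$ a unit vector and $s=\sqrt{d\sqrt t/n_0}\le1/2$. Then (4) implies
$$\mathbb E\exp\big(\pm sn_0\,w^\dagger(\tilde\rho-\rho)w-s^2r-2s^2n_0\,w^\dagger\rho w\big)\le1 .$$
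So, except with probability $2e^{-6d}$,
$$|w^\dagger(\tilde\rho-\rho)w|\le s\,(r/n_0+2w^\dagger\rho w)+6d/(sn_0).$$
Also $r\le Ln_0/\sqrt t$ except with probability $2/L$. Take a union bound over $w\propto(I+\sqrt t\rho)^{-1/2}v$, where $v$ ranges over a $1/4$-net of the sphere of size $9^{2d}$. This bounds the operator norm of $(I+\sqrt t\rho)^{-1/2}(\tilde\rho-\rho)(I+\sqrt t\rho)^{-1/2}$ as claimed. ∎

### 5.2 Full algorithm

Let $n_0$ be $n/L^{1/4}$, rounded down to a multiple of $t$.

**Algorithm 2.**

1. Obtain $\tilde\rho$ from Lemma 5.1 with projector $I$. Let $Q$ and $R$ be its spectral projectors for eigenvalues at most $L/d$ and at most $1/(Ld)$.
2. With fresh copies, obtain $\rho_2$ and $\rho_3$ from Lemma 5.1 with projectors $I$ and $R$.
3. Put $c(M)=1-(1-1/L)\operatorname{tr}(QM)$ and $\mathcal N(M)=(1-1/L)QMQ+c(M)I/d$. On states, $\mathcal N$ is a channel. Apply it to the remaining copies and run Algorithm 1 with $\tilde\varrho=\mathcal N(\tilde\rho)$, obtaining $\hat\varrho$.
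4. Put $\rho_1=(\hat\varrho-c(\rho_2)I/d)/(1-1/L)$ and $\mathcal P(M)=QMQ-RMR$. Form
$$\rho_0=(\rho_2-Q\rho_2Q)+\mathcal P(\rho_1)+R\rho_3R .$$
5. Output a state $\hat\rho$ nearest to $\rho_0$ in $\|\cdot\|_*$.

**Theorem 5.2.** *Suppose $d\to\infty$, $\kappa\to0$ and $t=o(d^2)$. If $L\to\infty$ slowly enough, then uniformly in $\rho$, Algorithm 2 satisfies $\|\hat\rho-\rho\|_*\le(c_*+o(1))\sigma d$ with probability $1-o(1)$.*

*Proof.* First fix $L$. We write $O_L$ where a constant depends on $L$. Recall that $\sigma^2=\Theta(1/(n\sqrt t))$.

**The rough estimate.** Condition on the event in Lemma 5.1(b). It says that $\pm(\tilde\rho-\rho)\preceq b(I+\sqrt t\rho)$ with $b=O_L(\sigma\sqrt d)=o(1/d)$. Since $b\sqrt t\to0$, also $\pm(\tilde\rho-\rho)\preceq2b(I+\sqrt t\tilde\rho)$. Consequently
$$\|\tilde\rho-\rho\|_1=O_L(\kappa),\qquad\|Q(\tilde\rho-\rho)Q\|=O_L(\sigma\sqrt d),$$
$$\operatorname{rank}(I-Q)\le2d/L,\qquad\operatorname{tr}R\rho\le2/L .$$
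For the rank bound, note that the compression of $\rho$ to the range of $I-Q$ is at least $L/(2d)$. These estimates show that $\mathcal N(\rho)$ and $\mathcal N(\tilde\rho)$ satisfy the hypotheses of Theorem 4.1.

**The error of $\rho_0$.** Lemma 5.1(a) gives $\operatorname{Var}c(\rho_2)=O_L(\sigma^2d)$. So by Theorem 4.1, with probability $1-o(1)$,
$$\|\rho_1-Q\rho Q-\sigma_2\mathsf g\|_F=o(\sigma d),\qquad\sigma_2\le(1+O(L^{-1/4}))\sigma .$$

For the other two blocks, sum Lemma 5.1(a) over orthonormal bases. Any orthonormal family of Hermitian matrices has $\sum A^2\preceq dI$, and the matrices $M-QMQ$ form a space of dimension at most $4d^2/L$. The two mean squared Frobenius errors therefore total at most
$$\frac2{n_0}\Big(2d+\frac{4d^2}{L\sqrt t}+d^2\sqrt{\frac2{Lt}}\Big)=O(L^{-1/4})\,\sigma^2d^2 .$$
Hence, with probability $1-O(L^{-1/8})$,
$$\rho_0=\rho+N+E,\qquad N=\sigma_2\mathcal P(\mathsf g),\qquad\|E\|_F=O(L^{-1/16})\,\sigma d .$$

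The map $\mathcal P$ is an orthogonal projection on Hermitian matrices. Adding an independent scalar part to $\mathsf g$ makes it a standard Gaussian Hermitian matrix, and changes its norm by $O(1)$ in expectation. Jensen's inequality then gives $\mathbb E\|\mathcal P(\mathsf g)\|_*\le(c_*+o(1))d$. By Gaussian concentration, $\|N\|_*\le(c_*+o(1))\sigma_2d$ with probability $1-o(1)$.

**Rounding.** In Frobenius norm, step 5 cannot increase the error. For the trace norm, we show that $\rho+N$ is already very close to a state.

Put $P=Q-R$ and $C=(\frac12P+R)N(P\tilde\rho P)^+$, where $+$ denotes the pseudoinverse. Then $C\tilde\rho+\tilde\rho C^\dagger=N$. With probability $1-o(1)$, we have $\|C\|=O_L(\kappa)$ and $\operatorname{tr}N=o(\kappa)$. Now
$$(I+C)\rho(I+C)^\dagger-(\rho+N)=C(\rho-\tilde\rho)+(\rho-\tilde\rho)C^\dagger+C\rho C^\dagger$$
has trace norm $O_L(\kappa^2)$. Normalizing $(I+C)\rho(I+C)^\dagger$ gives a state within $o(\kappa)$ of $\rho+N$. Therefore
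$$\|\hat\rho-\rho\|_1\le\|N\|_1+2\|E\|_1+o(\kappa).$$

In both norms, the error is at most $(c_*+O(L^{-1/16}))\sigma d$ with probability $1-O(L^{-1/8})$, for all large $d$. A diagonal choice of $L\to\infty$ completes the proof. ∎

## 6 Lower bound machinery

From now on we assume only $t\le d^2$. We represent a POVM on $k$ copies by its density $M_y$ with respect to its outcome law $\nu$ at the maximally mixed state.

### 6.1 Information in one batch

**Lemma 6.1.** *Let $p_y(\rho)=\operatorname{tr}(M_y\rho^{\otimes k})$ with $\rho$ of full rank, and differentiate along $\mathcal H$. Then:*

*(a) $\mathbb E|\nabla p/p|^2\le\|\rho^{-1}\|^2\theta_k$.*

*(b) $\mathbb E\langle B,\nabla^2p/p\rangle^2\le2k^2\|\rho^{-1}\|^2\|B\|_{HS}^2$ for every operator $B$ on $\mathcal H$.*

*Proof.* The states $\phi_y=(\sqrt\rho)^{\otimes k}M_y(\sqrt\rho)^{\otimes k}/p_y$ have mean $\rho^{\otimes k}$.

Part (a) follows [KLMR26]. The score in direction $A\in\mathcal H$ is $\operatorname{tr}\big(\rho^{-1/2}A\rho^{-1/2}(G(\phi_y)-k\rho)\big)$. By Fact 3.3 and Claim 3.1,
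$$\mathbb E\|G(\phi_y)-k\rho\|_F^2\le\mathbb E\|\lambda\|^2-k^2\operatorname{tr}\rho^2\le\theta_k .$$

For (b), we may assume $B$ is symmetric. In an orthonormal basis $(T_a)$ of $\mathcal H$, put $b=\sum_{a,a'}B_{aa'}T_a\otimes T_{a'}$ and $\tilde b=(\rho^{-1/2})^{\otimes2}b\,(\rho^{-1/2})^{\otimes2}$. Then $\langle B,\nabla^2p/p\rangle=\operatorname{tr}(\phi_yO)$, where $O=\sum_{i\ne j}\tilde b_{ij}$ and $\tilde b_{ij}$ acts on copies $i$ and $j$. Its second moment is at most $\operatorname{tr}(\rho^{\otimes k}O^2)$.

A term in which some copy appears only once vanishes, because the $T_a$ are traceless. What remains is $2k(k-1)\operatorname{tr}(\rho^{\otimes2}\tilde b^2)\le2k^2\|\rho^{-1}\|^2\|b\|_F^2$. ∎

### 6.2 Simulating a batch from a noisy batch

Fix $\eta\in(0,1/10)$ and $K\ge3$. Put $r_0=\eta/(\sigma d)=\eta\sqrt d/\kappa$.

Let $\chi:\mathcal H\to[0,1]$ be smooth, equal to $1$ when $\|z\|\le r_0$ and to $0$ when $\|z\|\ge2r_0$. Choose it with first and second derivatives bounded by a polynomial in $d$, for instance by mollifying an indicator at unit scale. Define
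$$\rho_x=\frac Id+\sigma x,\qquad\omega(z)=\frac Id+\frac{\sigma\chi(z)z}{1-\eta}.$$
For every $z$, the matrix $\omega(z)$ is a state with spectrum in $[(1-3\eta)/d,\,2/d]$.

**Lemma 6.2.** *Let $N\sim\mathcal N(0,KI)$ on $\mathcal H$. For each $k\le d^2$ there is a channel $\mathcal C_k$ such that, for all $x$ with $\|x\|\le r_0/2$,*
$$\big\|\mathcal C_k\big(\mathbb E\,\omega(x+N)^{\otimes k}\big)-\rho_x^{\otimes k}\big\|_1=O(e^{-d/\kappa}).$$

*Proof.* The idea is to cancel the noise by inserting copies that carry noise of negative variance.

**An exact identity.** For sequences $(X_j)$ and $(Y_j)$ of permutation-invariant operators on $j$ copies, define $(X*Y)_k=\sum_{A\subseteq[k]}X_A\otimes Y_{A^c}$. Write $e(M)_j=M^{\otimes j}$. Expanding shows that
$$e(M)*e(M')=e(M+M'),\qquad h(a,s)*h(a',s')=h(a+a',s+s').$$
Take $a=\eta/(2d)$ and $s=K\sigma^2$. Since $h(2a,0)=e(2aI)$,
$$e(\rho_x)=e(\rho_x-2aI)*h(a,s)*h(a,-s).$$

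Let $M=\lceil d/\kappa\rceil$. For small $\kappa$ we have $4s(3M+d)\le a^2$. By Lemma 3.5, both $h(a,s)$ and $h(a,-s)$ are then positive on the range of $\Pi_{\le3M}$. Define
$$\tau_j=h_j(a,-s)\Pi_{\le M}\succeq0,\qquad\Omega=\big(e(\rho_x-2aI)*h(a,s)*\tau\big)_k .$$
Apply (1) to each term of $\rho_x^{\otimes k}-\Omega$, using $\rho_x\succeq2aI$. This gives
$$\Pi_{\le M}(\rho_x^{\otimes k}-\Omega)\Pi_{\le M}=0,\qquad\Pi_{\le3M}(\rho_x^{\otimes k}-\Omega)\Pi_{\le3M}\succeq0.\tag{5}$$

**The channel.** By Wick's formula, $h(a,s)=\mathbb E\,e\big((a+\xi)I+\sigma N\big)$ for an independent scalar $\xi\sim\mathcal N(0,s/d)$. Put $\omega_0=I/d+\sigma(x+N)/(1-\eta)$, which has trace one. Then
$$\Omega=\big(\mathbb E\,e((1-\eta)\omega_0)*\mathbb E\,e((a+\xi)I)*\tau\big)_k .$$

Define $\mathcal C_k$ as follows. Choose an ordered partition $(A_1,A_2,A_3)$ of the copies with probability
$$Z^{-1}(1-\eta)^{|A_1|}\cdot d^{|A_2|}\,\mathbb E(a+\xi)^{|A_2|}\cdot\operatorname{tr}\tau_{|A_3|},$$
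where $Z$ normalizes these nonnegative weights. Keep the copies in $A_1$, replace those in $A_2$ by maximally mixed states, and replace those in $A_3$ by the normalization of $\tau_{|A_3|}$. This channel does not depend on $x$, and $\Omega/Z=\mathcal C_k(\mathbb E\omega_0^{\otimes k})$. Put $\Omega'=\mathcal C_k(\mathbb E\,\omega(x+N)^{\otimes k})$.

**Removing the cutoff.** We have $\omega_0=\omega(x+N)$ except with probability $e^{-cd/\kappa^2}$, for some $c=c(\eta,K)>0$.

Let $u$ be the Frobenius distance from $\omega_0$ to the set of Hermitian matrices that are at least $I/(2d)$. A negative eigenvalue $-y$ satisfies $2y\le d(y+1/(2d))^2$, so $\|\omega_0\|_1\le1+du^2$. The function $u$ is $2\sigma$-Lipschitz in $N$ and has median zero. Since $kdK\sigma^2\le K\kappa^2\to0$, Gaussian concentration gives
$$\mathbb E\|\omega_0\|_1^{2k}\le\mathbb Ee^{2kdu^2}\le2 .$$
By Cauchy–Schwarz, $\|\Omega'-\Omega/Z\|_1\le\gamma:=e^{-d/\kappa}$ for small $\kappa$.

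**Normalization.** Consider at most $d^2$ copies of a state of norm at most $2/d$. By Claim 3.1, they have $\lambda_1>M$ with probability at most $(4e^2\kappa)^M\le\gamma/2$. Together with (1), this gives
$$\operatorname{tr}(\Pi_{\le3M}\Omega')\ge1-\gamma,\qquad\operatorname{tr}(\Pi_{\le M}\rho_x^{\otimes k})\ge1-\gamma .$$
The inequality in (5) now implies $1/Z\ge1-2\gamma$.

The states $\Omega'$ and $\rho_x^{\otimes k}$ commute with $\Pi_{\le M}$. For $0\preceq T\preceq I$, the equality in (5) therefore gives
$$\operatorname{tr}(T\Omega')\ge\operatorname{tr}(T\Pi_{\le M}\Omega')\ge(1-2\gamma)\operatorname{tr}(T\Pi_{\le M}\rho_x^{\otimes k})-\gamma\ge\operatorname{tr}(T\rho_x^{\otimes k})-4\gamma .$$
Thus $\|\Omega'-\rho_x^{\otimes k}\|_1\le8\gamma$. ∎

### 6.3 Comparing the posterior with a Gaussian

The last tool is classical, in the spirit of the local asymptotic minimax theorem [Háj72].

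Let $X\sim\mathcal N(0,\beta^{-1}I_D)$ with $0<\beta<1$. Let $Y=(Y_1,\dots,Y_n)$ be observed sequentially. Given the past and $X=x$, the outcome $Y_j$ has density $p_j=e^{\ell_j}$ with respect to a measure that does not depend on $x$. Assume that $\ell_j$ and each of its $x$-derivatives are bounded, uniformly in $x$, the outcome and the past.

Write $\mathbb E_j$ for the expectation over $Y_j$ with $x$ and the past fixed. Define
$$F(x)=\sum_j\mathbb E_j[\nabla\ell_j\nabla\ell_j^{\mathsf T}],\qquad\Gamma(x)=F(x)+\beta I .$$
Both depend on $Y$.

**Lemma 6.3.** *Suppose $0<\zeta\le1$ and, at $x=X$,*
$$\mathbb E\operatorname{tr}F\le3D,\qquad\mathbb E\sum_j\|\nabla^2\ell_j\|_{HS}^2\le\zeta D,\qquad\mathbb E\sum_j\sup_{\|B\|_{HS}=1}\mathbb E_j\Big\langle B,\frac{\nabla^2p_j}{p_j}\Big\rangle^2\le\zeta .$$
*Then for every symmetric convex set $\mathcal K$, every $\gamma>0$ and every estimator $\hat X(Y)$,*
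$$\Pr[X-\hat X\in\mathcal K]\le\Pr\big[\operatorname{dist}(\Gamma(X)^{-1/2}\mathsf g,\mathcal K)\le\gamma\sqrt D\big]+C_{\beta,\gamma}\,\zeta^{1/4},$$
*where $\mathsf g$ is independent of $(X,Y)$.*

*Proof.* Constants $C$ depend only on $\beta$ and $\gamma$. Write the posterior as $\pi\propto e^{-V}$, where $V(x)=\beta|x|^2/2-\sum_j\ell_j(x)$.

**Step 1: the Hessian is close to $\Gamma$.** Given $X$, the difference $\Gamma-\nabla^2V=\sum_j(\nabla^2\ell_j-\mathbb E_j\nabla^2\ell_j)$ is a sum of martingale differences. Its mean squared Hilbert–Schmidt norm is at most $\zeta D$, so
$$\mathbb E\|\Gamma(X)-\nabla^2V(X)\|_1\le\sqrt\zeta\,D.\tag{6}$$

**Step 2: $\Gamma$ varies slowly.** Fix $x$ and $Y$. In the Hilbert space $\bigoplus_jL^2(p_j)$, define
$$s_a=(\partial_a\ell_j)_j,\qquad H_{ak}=(\partial_a\partial_k\ell_j)_j,\qquad Q_{ak}=(\partial_a\partial_kp_j/p_j)_j .$$
Differentiating $F_{ab}=\sum_j\int\partial_ap_j\,\partial_b\ell_j$ gives $\partial_k\Gamma_{ab}=\langle Q_{ak},s_b\rangle+\langle s_a,H_{bk}\rangle$.

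The vectors $f_c=\sum_a(\Gamma^{-1/2})_{ca}s_a$ have Gram matrix at most $I$. In terms of them,
$$\partial_k\Gamma=R_k\Gamma^{1/2}+\Gamma^{1/2}R_k',\qquad(R_k)_{ac}=\langle Q_{ak},f_c\rangle,\qquad(R'_k)_{cb}=\langle f_c,H_{bk}\rangle .$$
Bessel's inequality and the second hypothesis give $\mathbb E\sum_k\|R_k'\|_{HS}^2\le\zeta D$.

For each $c$, duality bounds $\sum_{a,k}\langle Q_{ak},f_c\rangle^2$ by the sum in the third hypothesis. Summing over $c$ gives $\mathbb E\sum_k\|R_k\|_{HS}^2\le\zeta D$.

In an eigenbasis of $\Gamma$, we have $(\partial_k\Gamma^{1/2})_{ab}=(\partial_k\Gamma)_{ab}/(\sqrt{\Gamma_{aa}}+\sqrt{\Gamma_{bb}})$. Hence
$$\mathbb E\sum_k\|\partial_k\Gamma^{1/2}(X)\|_{HS}^2\le4\zeta D.\tag{7}$$

**Step 3: freezing $\Gamma$.** Given $Y$, run the stationary diffusion $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dW_s$. Each pair $(X_s,Y)$ has the law of $(X,Y)$. Let $k_s$ be the conditional density of $X_s$ given $(X_0,Y)$, and put $w_s=\nabla\log(k_s/\pi)(X_s)$.

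We have $\mathbb E|\nabla V(X)|^2=\beta D+\mathbb E\operatorname{tr}F\le4D$. Girsanov's theorem shows that the mean relative entropy of $k_1$ with respect to $\mathcal N(X_0,2I)$ is at most $D$. So the differential entropies satisfy
$$h(X_1\mid X_0,Y)\ge\tfrac D2\log(4\pi)-D,\qquad h(X_1\mid Y)\le\tfrac D2\log(2\pi e/\beta).$$
Thus $I(X_0;X_1\mid Y)\le CD$.

De Bruijn's identity says that $\frac d{ds}I(X_0;X_s\mid Y)=-\mathbb E|w_s|^2$. There is therefore a time $s\in[1,1+\zeta^{-1/2}]$ with
$$\mathbb E|w_s|^2\le C\sqrt\zeta\,D.\tag{8}$$

Reversibility gives $\mathbb E|f(X_s)-f(X_0)|^2\le2s\,\mathbb E|\nabla f(X_0)|^2$ for smooth $f$. Apply this to the entries of $\Gamma^{1/2}$ and use (7). Then use $\|A^2-B^2\|_1\le\|A-B\|_{HS}(\|A\|_{HS}+\|B\|_{HS})$ and (6). With $\Gamma_0=\Gamma(X_0)$, the result is
$$\mathbb E\|\Gamma_0-\nabla^2V(X_s)\|_1\le C\zeta^{1/4}D.\tag{9}$$

**Step 4: interpolation.** Let $\Psi$ be a smooth decreasing function of $\operatorname{dist}(z,\mathcal K)^2/(\gamma^2D)$, equal to $1$ at $0$ and to $0$ from $1$ onward. The squared distance to a convex set has a $2$-Lipschitz gradient. Thus $|\nabla\Psi|\le C/\sqrt D$ and $\|\nabla^2\Psi\|\le C/D$. Mollification preserves these bounds, so we may treat $\Psi$ as smooth.

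Put $A=\Gamma_0^{-1}\preceq\beta^{-1}I$. With $\mathsf g$ independent of everything else, define for $0\le\vartheta\le\pi/2$
$$\Xi_\vartheta=X_s-\hat X-(1-\cos\vartheta)A\nabla V(X_s)+\sin\vartheta\,A^{1/2}\mathsf g .$$
We differentiate $\mathbb E\Psi(\Xi_\vartheta)$ and integrate by parts, conditionally on $(X_0,Y)$. Integration by parts in $\mathsf g$ gives
$$\mathbb E\langle\nabla\Psi,A^{1/2}\mathsf g\rangle=\sin\vartheta\,\mathbb E\operatorname{tr}(A\nabla^2\Psi).$$
For $X_s$, use $\nabla V=w_s-\nabla\log k_s$. This gives
$$\mathbb E\langle\nabla\Psi,A\nabla V\rangle=\mathbb E\operatorname{tr}\Big(A\nabla^2\Psi\big[\cos\vartheta\,I+(1-\cos\vartheta)A(\Gamma_0-\nabla^2V)\big]\Big)+\mathbb E\langle A\nabla\Psi,w_s\rangle .$$

The derivative of $\mathbb E\Psi(\Xi_\vartheta)$ is $\cos\vartheta$ times the first expression minus $\sin\vartheta$ times the second. The leading terms cancel. By (8) and (9), the remainder is at most $C\zeta^{1/4}$ in absolute value. Hence
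$$\Pr[X-\hat X\in\mathcal K]\le\mathbb E\Psi(\Xi_{\pi/2})+C\zeta^{1/4}.$$

Finally, $\Xi_{\pi/2}$ is $A^{1/2}\mathsf g$ plus a shift that is independent of $\mathsf g$. By Anderson's inequality [And55], removing the shift can only increase the probability of lying within $\gamma\sqrt D$ of $\mathcal K$. ∎

## 7 Proof of lower bound

### 7.1 Construction of the hard distribution

Fix $\alpha\in(0,1)$, and let $\eta,\beta,\gamma$ be small constants depending on $\alpha$. Draw $X\sim\mathcal N(0,\beta^{-1}I)$ on $\mathcal H$. Call $X$ *good* if $\|X\|\le r_0/2$. This fails with probability at most $e^{-cd/\kappa^2}$, for a constant $c>0$. The unknown state is $\rho_X$ if $X$ is good, and $I/d$ otherwise.

Fix a protocol and a large constant $K$. Condition on the protocol's private randomness, and pad it with empty rounds so that it has $n$ rounds.

In the *noisy experiment*, round $j$ receives copies of $\omega(X+N_j)$, with independent $N_j\sim\mathcal N(0,KI)$. It applies the channel of Lemma 6.2 and then the original measurement. Since $n=O(d^3/\kappa^2)$, the joint law of $X$ and the transcript changes by $o(1)$ in total variation.

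We also reveal part of the noise, as in pinning arguments [Eld20]. Write $N_j$ as the value at time $K$ of a standard Brownian motion. In each round, draw $s$ uniformly from $[0,K]$, and append $s$ and the position $b$ at time $s$ to the outcome. The protocol ignores these extra data.

### 7.2 Bounding the derivatives

Fix a history, and let $k$ be the next batch size. Let $M_y$ be the POVM obtained by composing the channel with the measurement. Define
$$u_y(z)=\operatorname{tr}(M_y\,\omega(z)^{\otimes k}),\qquad v_y(s,z)=\mathbb E\,u_y\big(z+\sqrt{K-s}\,\mathsf g\big).$$
The outcome $(y,s,b)$ has density $p_j=v_y(s,x+b)$ with respect to a measure that does not depend on $x$. The function $u_y$ lies in $[2^{-k},2^k]$ and has uniformly bounded derivatives. So the regularity assumption of Section 6.3 holds.

The quantities $\nabla p_j/p_j$ and $\nabla^2p_j/p_j$ are conditional expectations of $\nabla u/u$ and $\nabla^2u/u$ at $z=x+N_j$. Since $\omega\succeq I/(2d)$, the latter are bounded everywhere by a polynomial in $d$ and $1/\kappa$. When $\|z\|\le r_0$, Lemma 6.1 gives the sharper bounds
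$$\mathbb E|\nabla u/u|^2\le\frac{\sigma^2d^2\theta_k}{(1-4\eta)^2}\le\frac{d^2}{(1-4\eta)^2}\cdot\frac kn,\qquad\sup_{\|B\|_{HS}=1}\mathbb E\langle B,\nabla^2u/u\rangle^2=O(k^2d^2\sigma^4).$$
Here we used $\theta_k\le k\theta_t/t$ from Claim 3.2.

For good $x$, the event $\|x+N_j\|>r_0$ has probability $e^{-\Omega(d/\kappa^2)}$, so its contribution is negligible. Apply Jensen's inequality and sum over the rounds, whose batch sizes total at most $n$. For every good $x$ and every transcript,
$$\operatorname{tr}F(x)\le\frac{d^2}{(1-4\eta)^2}+o(1),\tag{10}$$
$$\sum_j\sup_{\|B\|_{HS}=1}\mathbb E_j\langle B,\nabla^2p_j/p_j\rangle^2=O(ntd^2\sigma^4)+o(1)=O(\kappa^2\sqrt t/d)+o(1)=o(1).$$
Values of $X$ that are not good contribute $o(1)$ to the corresponding expectations.

For the Hessian, note that $v$ solves the backward heat equation. A direct computation, going back to McKean [McK66], gives
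$$\big(\partial_s+\tfrac12\Delta_z\big)\frac{|\nabla v|^2}v=v\,\|\nabla^2\log v\|_{HS}^2 .$$
Integrate along the Brownian motion started at $x$, and then over $\nu$. Since $s$ is uniform on $[0,K]$,
$$\mathbb E_j\|\nabla^2\ell_j\|_{HS}^2\le\frac1K\,\mathbb E\big|\nabla\log u_y(x+N_j)\big|^2 .$$
As in (10), the sum over rounds has expectation at most $3D/K$. For large $d$, all hypotheses of Lemma 6.3 therefore hold with $\zeta=3/K$.

### 7.3 Completing the lower bound

**Theorem 7.1.** *Suppose $d\to\infty$, $\kappa\to0$ and $t\le d^2$. Fix $\alpha\in(0,1)$. For every $t$-entangled protocol there is a state $\rho$ such that*
$$\Pr\big[\|\hat\rho-\rho\|_*\le(1-\alpha)c_*\sigma d\big]=o(1).$$

*Proof.* Apply Lemma 6.3 to the noisy experiment, with
$$\hat X=(\hat\rho-I/d)/\sigma,\qquad\mathcal K=\{z\in\mathcal H:\|z\|_*\le(1-\alpha)c_*d\}.$$

The function $T\mapsto\mathbb E\|T\mathsf g\|_*$ is convex on symmetric operators $T$ on $\mathcal H$. It is invariant under conjugation by the adjoint action of $U(d)$. That action is irreducible, so it averages $T$ to $(\operatorname{tr}T/D)I$. Two applications of Jensen's inequality give
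$$\mathbb E_{\mathsf g}\|\Gamma^{-1/2}\mathsf g\|_*\ge\frac{\operatorname{tr}\Gamma^{-1/2}}D\,\mathbb E\|\mathsf g\|_*\ge\Big(\frac{\operatorname{tr}\Gamma}D\Big)^{-1/2}(c_*-o(1))\,d .$$

By (10), when $X$ is good we have $\operatorname{tr}\Gamma/D\le(1-4\eta)^{-2}+\beta+o(1)$. Also $\|\Gamma^{-1/2}\mathsf g\|_*$ is $\beta^{-1/2}$-Lipschitz in $\mathsf g$. For small enough $\eta,\beta,\gamma$, Gaussian concentration therefore gives
$$\|\Gamma^{-1/2}\mathsf g\|_*>(1-\alpha)c_*d+\gamma\sqrt D$$
with probability $1-o(1)$. Since $\|\cdot\|_*\le\|\cdot\|_F$, the probability on the right side of Lemma 6.3 is $o(1)$.

The original protocol thus succeeds on the hard distribution with probability at most $C_{\beta,\gamma}(3/K)^{1/4}+o(1)$. Neither the protocol nor that distribution depends on $K$, so we may let $K\to\infty$. The average success probability is then $o(1)$, and some state does no better than the average. ∎
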